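# From Improvement to Optimality: The Statistical Limits of Iterative Training on Contaminated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on a mixture of fresh real data and its own output can improve over time. This paper determines how fast it can improve, over all training procedures. For a broad family of parametric and nonparametric classes, we find the optimal risk trajectory, up to constants, in total variation, squared Hellinger and Kullback–Leibler loss. If the clean risk has scaling exponent $\gamma$, heavy contamination lowers the exponent to exactly $\gamma/(1+\gamma)$ in the number of real samples. Further synthetic data cost nothing in the first two losses and only a logarithm in the third. One deterministic procedure attains the optimum without knowing the decaying mixture weights. With batch sizes $n_t$ and real fractions $\alpha_t$, the target can be recovered in total variation if and only if $\sum_t n_t\alpha_t=\infty$, and in perplexity if and only if $\sum_t n_t\alpha_t/\log(e/\alpha_t)=\infty$. We also give a wrapper that attains the exponent $\gamma/(1+\gamma)$ for an arbitrary learner, under adversarially selected output from all earlier generations.

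## 1 Introduction

Text and images produced by generative models now enter the corpora on which their successors are trained. When this loop runs without new human data, quality degrades, a phenomenon known as *model collapse* (Shumailov et al., 2024). In practice human data keep arriving, but they are unlabeled and may form a shrinking share of the whole.

Bakshi and Chakraborty (2026) asked when such contaminated training recovers the true distribution. For a next-token model they computed the exact risk of a learner that ignores the contamination. It is consistent when the real fractions satisfy $\sum_t\alpha_t=\infty$ and the batches grow fast enough. They also considered filtering by a detector, and identified the estimation of the unknown $\alpha_t$ as a main open direction.

Their analysis concerns particular training rules. When such a rule fails, it remains unclear whether the rule is at fault or the data are insufficient. We therefore ask *what the best possible evolution of the risk is, and whether it can be attained without knowing the mixture weights*. Our contributions are the following.

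- We prove a risk recursion that bounds every procedure from below. A real sample in batch $t$ is worth at most about $\alpha_t+R_{t-1}$ clean samples, where $R_{t-1}$ is the risk of the model that contaminated the batch.
- We attain the resulting trajectory, for general classes and unknown nonincreasing weights. This gives the optimal scaling law and necessary and sufficient conditions for consistency.
- We show that any learner can be protected against unlimited, adversarially curated output of all its predecessors, at the same price in the exponent.

Section 2 gives the framework and reviews earlier work. Section 3 determines the optimal trajectory. Section 4 treats arbitrary learners, and Section 5 evaluates the results on concrete schedules. All proofs are in the appendices.

## 2 Theoretical Setup

**Mixture modeling:** The true distribution $P^*$ lies in a known class $\mathcal P$ on a standard Borel space, whose points we call documents. Fix batch sizes $n_t\ge1$ and weights $\alpha_t\in(0,1]$, with $\alpha_0=1$. The batch $D_0$ consists of $n_0$ draws from $P^*$. Given the past, $D_t$ consists of $n_t$ independent draws from
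$$P_t=\alpha_tP^*+(1-\alpha_t)\hat P_{t-1}.$$
A *procedure* is any rule, possibly randomized, that maps $D_0,\dots,D_t$ to a published model $\hat P_t$. It knows the batch sizes, and $\hat P_t$ need not belong to $\mathcal P$. The published model is both the one that is scored and the one that contaminates the next batch. Any distortion caused by a watermark is therefore charged to the risk.

**Risk:** Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The loss $\ell(P,Q)$ is one of the following, each with two associated quantities.

| $\ell(P,Q)$ | $\sigma$ | $\lambda_t$ |
|---|---|---|
| $\mathrm{TV}(P,Q)$ | 1 | 1 |
| $H^2(P,Q)$ | 2 | 1 |
| $\mathrm{KL}(P\Vert Q)$, the excess log-perplexity | 2 | $\log(e/\alpha_t)$ |

In all three cases $\ell\ge\mathrm{TV}^\sigma$. We write $R_t=\sup_{P^*\in\mathcal P}\mathbb E\,\ell(P^*,\hat P_t)$ and
$$V_t=\sum_{s=0}^t n_s\alpha_s^2,\qquad W_t=\sum_{s=0}^t\frac{n_s\alpha_s}{\lambda_s}.$$
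For the first two losses, $W_t$ is the expected number of real documents.

**Model classes:** Fix $d\ge1$, $\xi\ge0$ and $B\ge1$. Upper bounds use the first assumption below, and lower bounds use the second.

**Assumption 2.1 (Entropy).** Every $P\in\mathcal P$ is atomless. For $\delta\in(0,1]$ and $x\ge1$, a Hellinger ball of radius $x\delta$ in $\mathcal P$ contains at most $\exp(Bx^2d\delta^{-\xi})$ points at mutual distances greater than $\delta$. When the loss is KL, also $\mathrm{KL}\le BH^2$ on $\mathcal P\times\mathcal P$.

**Assumption 2.2 (Spread-out alternatives).** For each $\delta\in(0,1]$ there are a law $Q_0$ and $Q_1,\dots,Q_J\in\mathcal P$ with $Q_j\ll Q_0$ and
$$\log J\ge \frac{d\delta^{-\xi}}B,\qquad \Big|\frac{dQ_j}{dQ_0}-1\Big|\le\frac\delta2,\qquad \mathrm{TV}(Q_i,Q_j)\ge\frac\delta B\quad(1\le i<j\le J).$$

Under both assumptions, the minimax risk from $N$ clean samples has order
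$$\rho(N)=\min\{1,(d/N)^\gamma\},\qquad \gamma=\frac{\sigma}{2+\xi}.$$
Standard covering bounds and the Varshamov–Gilbert construction (see Tsybakov, 2009) verify the assumptions in the following examples.

1. *Next-token prediction.* A document is a prefix followed by one of $K\ge2$ tokens. The prefix has a fixed atomless law, an idealization of long text, and determines one of $m$ equally likely contexts. In each context the token probabilities lie in $[1/(2K),2/K]$. Here $d=m(K-1)$, $\xi=0$, and $B$ is absolute.
2. *Smooth densities.* Take the densities on $[0,1]^m$ with values in $[1/2,2]$ that lie in a $\beta$-Hölder ball around the uniform density. Here $d=1$ and $\xi=m/\beta$.

**Related Work:** Most analyses follow a specified training rule. They include work on accumulation (Gerstgrasser et al., 2024), iterated maximum likelihood (Barzilai and Shamir, 2025), scaling laws (Dohmatob et al., 2024), fixed real fractions (Wang, Niu and Li, 2026), and Gaussian fitting with vanishing real fractions (Turgeman and Tirer, 2026).

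The closest work is by Kanabar and Gastpar (2026a,b), who treat finite alphabets with known weights. They identified the effective sample size $V_t$. They also proved a lower bound with a term that depends on earlier errors, leading to a bound of order $(\sum_s n_s\alpha_s)^{-1/2}$ in some regimes. Theorem 3.1 extends that idea to general classes and to KL loss. Their second paper observes that a symbol omitted by the model certifies real data. It occasionally publishes a point mass, which matches their lower bound when a certain random sum concentrates. Its separate analysis of watermarks ignores distortion. Our upper bound covers nonparametric classes and perplexity, needs no knowledge of nonincreasing weights, and keeps every release close to the current estimate.

In classification, Amin et al. (2026) used occasional random releases and epochs with a frozen model. Wang and Zhang (2026) used stagewise contraction and growing blocks to learn with noisy synthetic labels. Our proof also uses frozen estimates, stagewise contraction and growing blocks. In Wang and Zhang's setting, hiding a decreasing real fraction has an unavoidable cost, whereas here it costs only a constant. Marking text by suppressing a hashed set of outputs goes back at least to Kirchenbauer et al. (2023).

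## 3 Optimally Trained Models

We begin with a counterpart, valid for all procedures, of the risk recursion of Bakshi and Chakraborty.

**Theorem 3.1.** Under Assumption 2.2, every procedure, even one that knows $(\alpha_t)$, satisfies
$$R_t\ge c\,\rho(I_t),\qquad I_t=V_t+\sum_{s=1}^tn_s\alpha_s\min\Big\{1,\frac{R_{s-1}}{\lambda_s}\Big\},$$
for all $t\ge0$, where $c>0$ depends only on $B$.

The theorem covers accumulation, reweighting, watermarking, and any detector trained on the available data. Real documents can be recognized only where the published model underproduces them, and an accurate model has few such places.

Solving this recursion suggests the trajectory
$$r_t=\min\Big\{1,\ \Big(\frac d{V_t}\Big)^{\gamma},\ \Big(\frac d{W_t}\Big)^{\gamma/(1+\gamma)}\Big\}.$$
Our main result shows that $r_t$ is optimal as long as no single batch overwhelms the entire past:
$$V_t\le\Lambda V_{t-1},\qquad W_t\le\Lambda W_{t-1}\qquad(t\ge1).\tag{1}$$
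For nonincreasing weights, (1) follows from the observable condition $n_t\le(\Lambda-1)\sum_{s<t}n_s$, which allows exponential growth.

**Theorem 3.2 (Optimal trajectory).** Suppose (1) holds. There are $c,C>0$, depending only on $B$, $\xi$ and $\Lambda$, with the following properties.

1. Under Assumption 2.1 there is a deterministic procedure, not depending on $(\alpha_t)$, such that whenever $(\alpha_t)$ is nonincreasing,
$$R_t\le\sup_{P^*\in\mathcal P}\big(\mathbb E\,\ell(P^*,\hat P_t)^2\big)^{1/2}\le Cr_t\qquad\text{for all }t\ge0.$$
If the weights are known, the same bound is attainable without monotonicity.
2. Under Assumption 2.2, if any procedure has $R_s\le Lr_s$ for all $s<t$, with $L\ge1$, then $R_t\ge cL^{-\gamma}r_t$.

Thus a procedure can beat $r_t$ by a large factor at one date only by having been much worse than $r_s$ at an earlier date. The criterion for consistency needs no growth condition.

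**Corollary 3.3 (Consistency).** Under Assumptions 2.1 and 2.2, for any schedule, some procedure has $R_t\to0$ if and only if
$$\sum_tn_t\alpha_t=\infty\quad(\mathrm{TV}\text{ or }H^2),\qquad\qquad\sum_t\frac{n_t\alpha_t}{\log(e/\alpha_t)}=\infty\quad(\mathrm{KL}).$$
For TV and $H^2$, the procedure needs no knowledge of the weights. For KL it needs none if they are nonincreasing.

**Remark 3.4 (Leaving the model class is necessary).** Suppose every release satisfies $\hat P_t\ge P/B$ for all $P\in\mathcal P$. In both examples of Section 2, this holds for any procedure that publishes members of $\mathcal P$. The proof of Theorem 3.1 then gives $R_t\ge c\rho(V_t)$. When $V_\infty<\infty=W_\infty$, all such procedures fail, although the class is correctly specified and recovery is possible.

**Remark 3.5.** Some condition like Assumption 2.2 is needed for the lower bound. For the uniform laws on $[0,b]$, the running maximum is unaffected by its own synthetic data, so contamination costs nothing.

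### 3.1 Training with unknown mixture weights

The procedure runs in epochs. During an epoch it holds an estimate $\tilde P\in\mathcal P$ fixed and does three things.

*It marks the model.* It chooses a finite-valued function $h$ of the document, called its tag. The tag has nearly the same law $\pi$ under every member of $\mathcal P$, and is nearly uncorrelated with the statistics needed for estimation. The published model is $\tilde P$, reweighted so that the tag has a slightly different law $\nu$. The distortion is of the order of the current target risk.

*It calibrates.* Since $\pi$ and $\nu$ are known, the tags carry information about the mixture weights that is not confounded with $P^*$. From the tags alone, the procedure decides when to stop. It also finds small weights $w_i$ whose sum over the real documents is close to one.

*It corrects.* The signed measure
$$S=\tilde P+\sum_iw_i(\delta_{X_i}-\tilde P)\tag{2}$$
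is then approximately unbiased for $P^*$. The next estimate is chosen by pairwise tests based on $S$. Formula (2) is a weighted version of the correction that Bakshi and Chakraborty propose in their conclusion.

## 4 Arbitrary Learners and Synthetic Data from All Generations

Real corpora contain the output of many earlier models, selected by users in unknown ways. For TV and $H^2$, the exponent $\gamma/(1+\gamma)$ remains attainable in this setting, with no model class and with any learning algorithm.

Fix a countable partition of the document space. Let $\eta$ be the probability that two independent real documents fall in the same cell. For text the cells may be single documents, and for atomless $P^*$ a fine partition makes $\eta$ arbitrarily small. Give each cell an independent uniform hash value $h\in[0,1]$. Let $\rho(k)=\min\{1,(d/k)^\gamma\}$, with $d\ge1$, $\gamma\in(0,1]$ and $\rho(0)=1$.

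Given a learner $\mathcal A$, the wrapper reads documents one at a time. When it holds $k$ documents, it acts as follows.

1. It keeps the next document if that document is not blank and has $h\le\rho(k)$.
2. Its current model is $\mathcal A$ applied to the kept documents, with every output having $h\le\rho(k)$ replaced by a special blank document.

The stream contains i.i.d. real documents $X_1,X_2,\dots$ in order. Between them, an adversary who knows everything, including $h$, may insert any finite number of outputs of current or earlier models.

**Theorem 4.1.** Let $\ell$ be TV or $H^2$. Suppose that, for every $k\ge0$, the expected loss of $\mathcal A$ on $k$ clean samples is at most $\ell_0+B\rho(k)$. The wrapper's model $\hat P^{(M)}$ after $M\ge1$ real documents does not depend on the insertions, and
$$\mathbb E\,\ell(P^*,\hat P^{(M)})\le2\ell_0+60B\,(d/M)^{\gamma/(1+\gamma)}+8M^2\eta.$$

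The term $\ell_0$ allows for misspecification. The wrapper needs no secret key and no record of generated outputs. By Theorem 3.2, its exponent cannot be improved in general, even with known weights and no adversary.

## 5 Worked Examples

Take the next-token model with one context, fixed $K$, loss $H^2$, and schedules $\alpha_t=(t+1)^{-a}$, $n_t=(t+1)^b$. The orders below are among those simulated by Bakshi and Chakraborty. The three risk columns follow from their recursion, Remark 3.4 and Theorem 3.2, respectively.

| $(a,b)$ | Agnostic training | Lower bound within $\mathcal P$ | Optimal trajectory |
|---|---|---|---|
| $(1,2)$ | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |
| $(1/2,0)$ | inconsistent | $1/\log t$ | $t^{-1/4}$ |
| $(2,3)$ | inconsistent | $1/\log t$ | $t^{-1}$ |
| $(2,2)$ | inconsistent | inconsistent | $t^{-1/2}$ |
| $(1,0)$ | inconsistent | inconsistent | $(\log t)^{-1/2}$ |

For Hölder densities and $M$ expected real samples, heavy contamination changes the optimal TV rate from $M^{-\beta/(2\beta+m)}$ to $M^{-\beta/(3\beta+m)}$.

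Finally, let $n_t=1/\alpha_t=2^{t^2}$, so that each batch contains one real document on average. The next-token model can be learned at rate $t^{-1/2}$ in $H^2$. No procedure drives its worst-case excess log-perplexity to zero.

## 6 Conclusion & Future Directions

Under self-contamination, the accuracy of one model limits the information available to the next. We have determined the resulting optimal trajectory and shown that unknown decaying mixture weights do not slow it. Recovery in total variation requires only that real documents never stop arriving.

The procedure of Theorem 3.2 uses finite nets and is not computationally efficient in general. It also relies on atomless laws, so it does not settle the case of a small finite alphabet. The wrapper of Section 4 adds only a hash evaluation per document, but it assumes that outputs are not rewritten and that all contaminating models respect the same hash. Sharp constants, paraphrased outputs and a drifting $P^*$ are not addressed here.

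## Impact Statement

This work is theoretical. It suggests that model providers can preserve access to human data by agreeing on a small set of outputs that their models avoid.

## A Proofs for Section 3

We write $Pf=\int f\,dP$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

### A.1 The lower bound

For laws $P,Q$ with densities $p,q$, let
$$\omega_\alpha(P,Q)=\int\frac{\alpha p}{\alpha p+(1-\alpha)q}\,dP.$$
This is the mean probability of being real that an ideal detector assigns to a real document.

**Lemma A.1.** We have $\omega_\alpha(P,Q)\le\min\{1,\,4\alpha+4\ell(P,Q)/\lambda\}$, where $\lambda=\log(e/\alpha)$ for KL and $\lambda=1$ otherwise.

*Proof.* Put $u=q/p$. The integrand $\alpha/(\alpha+(1-\alpha)u)$ is at most 1 everywhere, and at most $4\alpha$ on $\{u\ge1/4\}$. Also $P(u<1/4)\le4H^2$ and $P(u<1/4)\le\frac43\mathrm{TV}$. This settles the first two losses.

For $u<1/4$,
$$\frac{\alpha}{\alpha+(1-\alpha)u}\le\min\Big\{1,\frac\alpha u\Big\}\le\frac{\log(e/u)}{\log(e/\alpha)}\le\frac{4(u-1-\log u)}{\log(e/\alpha)}.$$
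The middle step uses that $x\log(e/x)$ increases on $(0,1]$. The last uses that $u-\frac54-\frac34\log u$ decreases on $(0,1/4]$ and is positive at $1/4$. Finally, $u-1-\log u$ is nonnegative, and its $P$-integral is at most $\mathrm{KL}(P\|Q)$ because $Pu\le1$. ∎

*Proof of Theorem 3.1.* Take the laws of Assumption 2.2 with
$$\delta=\min\big\{1,\,(d/(20BI_t))^{1/(2+\xi)}\big\}.$$
Their densities satisfy $|q_j-q_0|\le\delta q_j$ and $q_0\ge\frac23q_j$. Bounding KL by $\chi^2$, we get for any law $Q$
$$\mathrm{KL}\big(\alpha Q_j+(1-\alpha)Q\,\big\|\,\alpha Q_0+(1-\alpha)Q\big)\le\int\frac{\alpha^2(q_j-q_0)^2}{\alpha q_0+(1-\alpha)q}\le\tfrac32\delta^2\alpha\,\omega_\alpha(Q_j,Q).$$

Let $\mathbb P_j$ be the law of the procedure's random seed and $D_0,\dots,D_t$ when $P^*=Q_j$. The chain rule and Lemma A.1 give
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le6\delta^2I_t\le0.3\log J.$$
The events $E_j=\{\mathrm{TV}(Q_j,\hat P_t)<\delta/(2B)\}$, $1\le j\le J$, are disjoint. Hence $J^{-1}\sum_j\mathbb P_0(E_j)\le1/J$.

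Put $a=J^{-1}\sum_j\mathbb P_j(E_j)$. Data processing and joint convexity of KL give $0.3\log J\ge a\log J-h_2(a)$, where $h_2$ is the binary entropy. If $a\ge0.9$, then $h_2(a)<\frac12\log2\le\frac12\log J$, a contradiction. So some $j$ has $\mathbb P_j(E_j^c)>0.1$, and
$$R_t\ge0.1\,(\delta/(2B))^\sigma\ge c\rho(I_t).\qquad∎$$

In the setting of Remark 3.4, $\omega_\alpha(Q_j,\hat P_s)\le B\alpha$. The same proof then applies with $BV_t$ in place of $I_t$.

### A.2 Calibration from tags

Fix the first batch of an epoch. Number the documents in this and all later batches $i=1,2,\dots$, and let $a_i$ be the mixture weight of the batch containing $i$.

A *tag scheme* assigns to each batch $s$ two laws $\pi_s,\nu_s$ on a finite set, with $\pi_s$ strictly positive. In the *ideal process*, the pairs $(Z_i,U_i)$ are independent and $Z_i\sim\mathrm{Ber}(a_i)$ indicates a real document. For $i$ in batch $s$, the tag $U_i$ has law $\pi_s$ if $Z_i=1$ and law $\nu_s$ if $Z_i=0$.

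**Lemma A.2.** Let $\epsilon,\theta\in(0,1/2]$, and let $N\ge1/(\epsilon\theta^2)$ be an integer. There are a tag scheme, a stopping time $\tau$ for the tags, and weights $w_1,\dots,w_\tau$ determined by $U_1,\dots,U_\tau$, all defined without reference to $(\alpha_s)$, such that the following hold in the ideal process with an absolute constant $C$.

(a) $\ell(\pi_s,\nu_s)\le C\epsilon\log(1/\theta)$ for every $s$.

(b) On $\{\tau<\infty\}$, $|w_i|\le1/N$ and $\sum_iw_i^2\le1/N$. Moreover, $A=\sum_iw_iZ_i$ satisfies $\|(A-1)\mathbf 1_{\tau<\infty}\|_8\le C\theta$.

(c) Summing over the batches of the epoch up to $t$, put
$$y=\frac1N\sum_sn_s\alpha_s^2,\qquad z=\frac\epsilon N\sum_s\frac{n_s\alpha_s}{\lambda_s}.$$
For nonincreasing $(\alpha_s)$, the probability of not having stopped by the end of batch $t$ is at most $C(y+z)^{-10}$. For TV and $H^2$, it is at most $Cz^{-10}$ for arbitrary $(\alpha_s)$.

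If the construction may depend on $(\alpha_s)$, then (a), (b) and the first bound in (c) can be achieved without monotonicity.

*Proof.* We use a standard consequence of Bernstein's inequality. A sum of independent Bernoulli variables with mean at most $\mu$, where $\mu\ge1$, deviates from its mean by at most $C_q\sqrt\mu$ in $L^q$.

*Part 1: The tags.* Divide the documents into consecutive blocks $\mathcal B_0,\mathcal B_1,\dots$ with $|\mathcal B_j|=16^jN$. Let $J_s$ be the index of the last block that meets batch $s$.

A tag is a pair $(Y,F)$, whose components are independent under both laws. The *level* $Y\in\{0,\dots,J_s+1\}$ has
$$\pi_s(Y>j)=p_j:=\epsilon2^{-j},\qquad\nu_s(Y>j)=p_j':=\tfrac12\epsilon8^{-j}\qquad(0\le j\le J_s).$$
The *flag* $F\in\{0,1\}$ has $\pi_s(F=1)=\epsilon$ and $\nu_s(F=1)=0$ when the loss is TV or $H^2$. For KL, take
$$\pi_s(F=1)=\frac\epsilon{J_s+1},\qquad\nu_s(F=1)=\theta\,32^{-J_s}\,\pi_s(F=1).$$

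Both laws put mass at least $1-2\epsilon$ on $(0,0)$, so $H^2\le2\,\mathrm{TV}\le4\epsilon$. In KL, the value 0 of either component contributes a negative term. A level $u\ge1$ has $\pi_s$-probability at most $\epsilon2^{1-u}$ and likelihood ratio at most $4^u$. The level therefore contributes at most $\epsilon\sum_{u\ge1}2^{1-u}u\log4\le6\epsilon$. The flag contributes at most $\epsilon\log(32/\theta)$. This proves (a).

*Part 2: Estimating the mixture weights.* Define
$$b_j=\frac{\sum_{i\in\mathcal B_j}a_i}{4^jN},\qquad b_j'=\frac{\sum_{i\in\mathcal B_j}Z_i}{4^jN},\qquad\hat b_j=\frac{\sum_{i\in\mathcal B_j}(\mathbf 1\{Y_i>j\}-p_j')}{4^jN(p_j-p_j')}.$$
Both $b_j'$ and $\hat b_j$ have mean $b_j$, and $\hat b_j$ is observable. The count in $\hat b_j$ has mean at most $2^jN\epsilon(1+b_j)$, and the denominator is at least $2^jN\epsilon/2$. The count in $b'_j$ has mean $4^jNb_j$. Hence
$$\|\hat b_j-b_j\|_q+\|b_j'-b_j\|_q\le C_q\theta\,2^{-j/2}\sqrt{1+b_j}.$$
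It follows that
$$\Xi=\sum_{j\ge0}\frac{|\hat b_j-b_j|+|b_j'-b_j|}{\sqrt{1+b_j}}\qquad\text{satisfies}\qquad\|\Xi\|_{80}\le C\theta.$$

Let $|\cdot|_J$ be the Euclidean norm of coordinates $0,\dots,J$, and put $v_J=|b|_J$ and $\hat v_J=|\hat b|_J$. For every $J$,
$$|\hat b-b|_J+|b'-b|_J\le\Xi\sqrt{1+v_J},\qquad\sqrt{1+v_J}\le\Xi+\sqrt{1+\hat v_J}.\tag{3}$$
The first inequality uses $b_j\le v_J$. The second follows by solving $1+v_J\le1+\hat v_J+\Xi\sqrt{1+v_J}$.

*Part 3: Stopping.* Let $\tau$ be the first time one of the following rules applies, with ties going to Rule 1.

*Rule 1.* Stop at the end of block $J$ if $\hat v_J\ge1$. Set $w_i=\hat b_j/(4^jN\hat v_J^2)$ for $i\in\mathcal B_j$, $j\le J$.

Then $|w_i|\le1/N$ and $\sum_iw_i^2=1/(N\hat v_J^2)\le1/N$. Also $A=\sum_{j\le J}\hat b_jb_j'/\hat v_J^2$. By Cauchy–Schwarz and (3),
$$|A-1|\le|b'-\hat b|_J/\hat v_J\le\Xi(\Xi+\sqrt2).$$

*Rule 2.* Stop at the $N$th flagged document. Set $w_i=F_i/N$.

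The bounds on the weights are immediate. Here $N|A-1|$ is at most the total number of flagged synthetic documents in the whole process. That number has mean at most $\sum_j16^jN\epsilon\theta32^{-j}\le N\theta$. Since $N\theta\ge1$, its $L^8$ norm is at most $CN\theta$. This proves (b).

*Part 4: Duration.* For TV and $H^2$, the number of flags through batch $t$ has mean $Nz$. Chernoff's bound gives the second claim of (c).

Now let the mixture weights be nonincreasing. Let $J$ be the last block completed by the end of batch $t$. Each $a_i$ in $\mathcal B_{j+1}$ is at most the average over $\mathcal B_j$, which is $4^{-j}b_j$. Thus $y\le1+16v_J^2$. If Rule 1 has not applied, (3) gives $\sqrt{1+v_J}\le\Xi+\sqrt2$. By Markov's inequality, this has probability at most
$$C(1+v_J)^{-40}\le C'(1+y)^{-20}.$$
If no block is complete, then $y<1$ and the last bound is trivial.

Put $G=y+z$. We may assume $G\ge64$. The preceding bound proves (c) when $1+y\ge\sqrt G$, so suppose $1+y<\sqrt G$. Then $z\ge G/2$.

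For a batch $s\le t$ with $J_s\ge1$, monotonicity gives $16^{J_s-1}\alpha_s^2\le y$. Hence, also when $J_s=0$,
$$J_s+1\le1+y+\log(e/\alpha_s)\le2(1+y)\log(e/\alpha_s).$$
For all three losses, the expected number of flags through batch $t$ is therefore at least
$$\frac{Nz}{2(1+y)}\ge\frac{N\sqrt G}4\ge2N.$$
By Chernoff's bound, fewer than $N$ flags occur with probability at most $e^{-\sqrt G/32}$. This proves (c).

*Part 5: Known weights.* Use only a flag, with $\pi_s(F=1)=\epsilon/\lambda_s$ and $\nu_s(F=1)=\alpha_s\epsilon/\lambda_s$. Then $\ell(\pi_s,\nu_s)\le2\epsilon$.

Put $\tilde a_i=\mathbb E[Z_i\mid F_i]$. Stop when $\sum_i\tilde a_i^2\ge N$, and set $w_i=\tilde a_i/\sum_{l\le\tau}\tilde a_l^2$. The weights obey the required bounds, and $A-1=\sum_iw_i(Z_i-\tilde a_i)$. Hoeffding's inequality, conditionally on the tags, gives (b).

Since $\mathbb E\tilde a_i=a_i$, and $\tilde a_i\ge1/2$ when $F_i=1$, a document in batch $s$ has
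$$\mathbb E\tilde a_i^2\ge\max\{\alpha_s^2,\ \alpha_s\epsilon/(4\lambda_s)\}.$$
So $\sum_i\tilde a_i^2$ has mean at least $N(y+z)/5$ through batch $t$. Chernoff's bound gives (c). ∎

### A.3 Realizing the tags

We use Lyapunov's convexity theorem in its partition form (Dvoretzky, Wald and Wolfowitz, 1951). Given finitely many finite atomless signed measures and a finite probability vector $\pi$, there is a measurable partition whose cell $u$ receives the fraction $\pi(u)$ of the total of each measure.

**Lemma A.3.** Suppose Assumption 2.1 holds. Let $\tilde P\in\mathcal P$, let $\mathcal F$ be a finite set of measurable functions bounded by 1, let $\pi$ be a positive law on a finite set, and let $\zeta\in(0,1)$. There is a measurable $h$ with $\tilde P(h=u)=\pi(u)$ such that, for all $P\in\mathcal P$, $f\in\mathcal F$ and $u$,
$$\Big|\frac{P(h=u)}{\pi(u)}-1\Big|\le\zeta,\qquad|P(f\mid h=u)-Pf|\le\zeta.$$

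*Proof.* By Assumption 2.1, $\mathcal P$ is totally bounded in $H$, hence in TV. Take a finite $\zeta'$-net in TV that contains $\tilde P$. Apply Lyapunov's theorem to the measures $dP'$ and $f\,dP'$, for $P'$ in the net and $f\in\mathcal F$, and let $h$ name the cells. For all $P\in\mathcal P$ and $f\in\mathcal F\cup\{1\}$,
$$|P(f\mathbf 1_{h=u})-\pi(u)Pf|\le4\zeta'.$$
Both claims follow when $\zeta'$ is small enough. ∎

### A.4 One epoch

An epoch starts from an estimate $\tilde P\in\mathcal P$ and has parameters $\delta,\theta\in(0,1/2]$. Put
$$\epsilon=\delta^\sigma,\qquad N=\lceil2000B\theta^{-2}d\,\delta^{-2-\xi}\rceil.\tag{4}$$
These satisfy the conditions of Lemma A.2, and $1/N\le\delta^2$.

Let $\mathcal N$ be a maximal subset of $\mathcal P$ with mutual Hellinger distances greater than $\delta$. Fix densities for its finitely many members. For $P,Q\in\mathcal N$, define the test function of Baraud and Birgé (2018),
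$$\psi_{PQ}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\in[-1,1],\qquad 0/0=0.$$

*Releases.* For each batch $s$ of the epoch, take $\pi_s,\nu_s$ from Lemma A.2. Take $h_s$ from Lemma A.3, with $\mathcal F$ consisting of all $\psi_{PQ}$ and $\psi_{PQ}^2$, and with $\zeta_s\le2^{-s-1}/n_s$. For KL, also require $\zeta_s\max_u|\log(\pi_s(u)/\nu_s(u))|\le\epsilon$. Publish
$$d\hat P_{s-1}=\frac{\nu_s(h_s)}{\pi_s(h_s)}\,d\tilde P.$$
This is a probability measure. Under it $h_s$ has law $\nu_s$, and the conditional laws given $h_s$ are those of $\tilde P$.

Write $\Delta=H(P^*,\tilde P)$. For TV and $H^2$, we have $\ell(\tilde P,\hat P_{s-1})=\ell(\pi_s,\nu_s)$. For KL,
$$\mathrm{KL}(P^*\|\hat P_{s-1})=\mathrm{KL}(P^*\|\tilde P)+\sum_uP^*(h_s=u)\log\frac{\pi_s(u)}{\nu_s(u)}\le B\Delta^2+\mathrm{KL}(\pi_s\|\nu_s)+\epsilon.$$
By Lemma A.2(a), in every case
$$\ell(P^*,\hat P_{s-1})\le C\big(B\Delta^\sigma+\epsilon\log(1/\theta)\big).\tag{5}$$

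*Tags.* Give document $X_i$ in batch $s$ the tag $U_i=h_s(X_i)$, and let $Z_i$ indicate that it is real. Condition on the history before the epoch, and for the analysis continue the epoch forever. The releases are then deterministic, so the pairs $(Z_i,X_i)$ are independent.

The law of $(Z_i,U_i)_{i\ge1}$ has density at most $\prod_s(1+\zeta_s)^{n_s}\le e^{1/2}<2$ with respect to the ideal process. Parts (b) and (c) of Lemma A.2 therefore hold for the actual process, with $C$ doubled.

*Update.* The epoch ends with the batch that contains document $\tau$. Form $S$ as in (2). For distinct $P,Q\in\mathcal N$, say that $Q$ *beats* $P$ if $S\psi_{PQ}\ge\frac12(P\psi_{PQ}+Q\psi_{PQ})$. Since $\psi_{QP}=-\psi_{PQ}$, at least one member of each pair beats the other.

Following Birgé (2006), let $\mathrm{rad}(P)$ be the largest Hellinger distance from $P$ to an element that beats it, or 0 if there is none. The new estimate $\tilde P'$ minimizes $\mathrm{rad}$ over $\mathcal N$, with ties broken in a fixed order.

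**Lemma A.4.** Conditionally on the history before the epoch,
$$\|H(P^*,\tilde P')\mathbf 1_{\tau<\infty}\|_8\le C_0(\delta+\sqrt\theta\,\Delta),$$
where $C_0$ is absolute.

*Proof.* Choose $P^\circ\in\mathcal N$ within distance $\delta$ of $P^*$. If $\tilde P'\ne P^\circ$, one of them beats the other. Since $\mathrm{rad}(\tilde P')\le\mathrm{rad}(P^\circ)$, in either case
$$H(P^*,\tilde P')\le\delta+\mathrm{rad}(P^\circ).$$

Fix $Q\in\mathcal N$ with $x=H(P^\circ,Q)\ge\delta$, and write $\psi=\psi_{P^\circ Q}$. From the definition, $(Q-P^\circ)\psi=x^2$ and $P^\circ\psi^2\le x^2$. For any laws $R,R'$, the triangle inequality and Cauchy–Schwarz give
$$\sqrt{R\psi^2}\le\sqrt{R'\psi^2}+H(R,R'),\qquad|(R-R')\psi|\le H(R,R')\big(\sqrt{R\psi^2}+\sqrt{R'\psi^2}\big).$$
Consequently $P^*\psi^2\le(x+\delta)^2$, $\tilde P\psi^2\le(x+\delta+\Delta)^2$, and
$$|(P^*-P^\circ)\psi|\le3\delta x,\qquad|(P^*-\tilde P)\psi|\le\Delta(4x+\Delta).$$

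Now condition also on $\tau<\infty$ and $(Z_i,U_i)_{i\le\tau}$. The weights are fixed, and the documents are independent with laws $P^*(\cdot\mid h_s=U_i)$ or $\tilde P(\cdot\mid h_s=U_i)$. By Lemma A.3, the conditional mean of $S\psi$ differs from
$$P^*\psi+(A-1)(P^*-\tilde P)\psi$$
by at most $N^{-1}\sum_sn_s\zeta_s\le\delta^2$. Its conditional variance is at most $((x+\delta+\Delta)^2+\delta^2)/N$.

Set
$$x_0=48\big(\delta+|A-1|\Delta+|A-1|^{1/2}\Delta\big)+\theta\Delta.$$
For $x\ge x_0$, the conditional mean of $S\psi-P^\circ\psi$ is at most
$$4\delta x+4|A-1|\Delta x+|A-1|\Delta^2\le x^2/4.$$
The variance is at most $10x^2/(\theta^2N)$, and each centered summand is bounded by $2/N$. For $Q$ to beat $P^\circ$ we need $S\psi-P^\circ\psi\ge x^2/2$. By Bernstein's inequality, this has conditional probability at most $\exp(-\theta^2Nx^2/400)$.

For any $x\ge x_0$, sum over the shells $2^jx\le H(P^\circ,Q)<2^{j+1}x$. By Assumption 2.1 and (4), the conditional probability that $\mathrm{rad}(P^\circ)\ge x$ is at most
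$$\sum_{j\ge0}\exp\big((4-5)B\,4^j(x/\delta)^2d\delta^{-\xi}\big)\le2e^{-x^2/\delta^2}.$$
So the conditional $L^8$ norm of $\mathrm{rad}(P^\circ)$ is at most $x_0+C\delta$. Finally, Lemma A.2(b) gives $\|x_0\mathbf 1_{\tau<\infty}\|_8\le C(\delta+\sqrt\theta\Delta)$. ∎

### A.5 The full trajectory

*Proof of Theorem 3.2, part 1.* Put $\Gamma=4\Lambda$ and $\delta_k=\Gamma^{-k}$. Fix $\theta\le1/2$ with $C_0\sqrt\theta\le1/(2\Gamma)$, and define $\epsilon_k,N_k$ from $\delta_k$ by (4).

*The procedure.* Let $k_0$ be the largest $k\ge1$ with $N_k\le n_0$, or 0 if there is none. If $k_0=0$, take any $\tilde P_0\in\mathcal P$. Otherwise obtain $\tilde P_{k_0}$ from the update above at scale $\delta_{k_0}$, with $S$ the empirical measure of $N_{k_0}$ documents of $D_0$. The proof of Lemma A.4, with $\tilde P=P^*$ and $A=1$, applies to this step. In both cases $\|H(P^*,\tilde P_{k_0})\|_8\le C\delta_{k_0}$.

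Set $T_{k_0}=0$. For $k>k_0$, epoch $k$ starts at batch $T_{k-1}+1$ from $\tilde P_{k-1}$, uses scale $\delta_k$, and ends at batch $T_k$ with estimate $\tilde P_k$. Each release is determined by finitely many discrete quantities, so the procedure is measurable.

*Accuracy of each epoch.* Let $\Delta_k=H(P^*,\tilde P_k)\mathbf 1_{T_k<\infty}$. Lemma A.4 gives
$$\frac{\|\Delta_k\|_8}{\delta_k}\le C_0+\frac12\,\frac{\|\Delta_{k-1}\|_8}{\delta_{k-1}},$$
so $\|\Delta_k\|_8\le C\delta_k$ for all $k\ge k_0$. On $\{T_k\le t<T_{k+1}\}$, (5) gives $\ell(P^*,\hat P_t)\le C(\Delta_k^\sigma+\epsilon_k)$. By Cauchy–Schwarz,
$$\mathbb E\,\ell(P^*,\hat P_t)^2\le C\sum_{k\ge k_0}\epsilon_k^2\,\mathbb P(T_{k+1}>t)^{1/2}.\tag{6}$$
This bound uses neither (1) nor monotonicity.

*Timing of the epochs.* Put $G_k(t)=(V_t+\epsilon_kW_t)/N_k$, which increases in $t$. We have
$$G_k(t)\le\Lambda G_k(t-1),\qquad G_{k-1}(t)\ge\Gamma G_k(t),\qquad G_k(0)<2\ \text{ for }k>k_0.$$
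We claim that, for $k>k_0$,
$$\mathbb P(T_k>t)\le C\,G_k(t)^{-10}.\tag{7}$$
We may assume $G_k(t)\ge4$. Set $t_k=t$. For $i=k,\dots,k_0+1$, let $t_{i-1}$ be the largest $s\ge0$ with $G_i(s)\le G_i(t_i)/2$. It exists whenever $G_i(t_i)\ge4$. By maximality,
$$G_{i-1}(t_{i-1})\ge\Gamma G_i(t_{i-1})\ge\frac\Gamma{2\Lambda}G_i(t_i)=2G_i(t_i).$$
So all these dates exist, and $G_i(t_i)\ge2^{k-i}G_k(t)$.

If $T_k>t$, then some $i\in(k_0,k]$ has $T_{i-1}\le t_{i-1}$ and $T_i>t_i$. When $T_{i-1}\le t_{i-1}$, the quantity $y+z$ of Lemma A.2 for epoch $i$ through batch $t_i$ equals
$$G_i(t_i)-G_i(T_{i-1})\ge G_i(t_i)/2.$$
Apply Lemma A.2(c) conditionally on the start of epoch $i$, and sum over $i$. This proves (7).

*Conclusion.* Let $k^*$ be the largest $k\ge0$ with $\epsilon_k\ge r_t$, so that $\epsilon_{k^*}\le\Gamma^2r_t$. The terms of (6) with $k\ge k^*$ sum to at most $C\epsilon_{k^*}^2$.

If $k^*\ge1$, then $r_t<1$, and the definition of $r_t$ gives
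$$\delta_{k^*}^{2+\xi}V_t\ge d\qquad\text{or}\qquad\delta_{k^*}^{2+\xi}\epsilon_{k^*}W_t\ge d.$$
In either case $G_{k^*}(t)\ge c$. For $k=k^*-j\ge k_0$ with $j\ge1$, (7) gives $\mathbb P(T_{k+1}>t)^{1/2}\le C\Gamma^{-5j}$, while $\epsilon_k^2\le\Gamma^{4j}\epsilon_{k^*}^2$. These terms also sum to at most $C\epsilon_{k^*}^2$. Hence $\mathbb E\,\ell(P^*,\hat P_t)^2\le Cr_t^2$.

For known weights, use the last assertion of Lemma A.2 throughout. ∎

*Proof of Theorem 3.2, part 2.* Put $g=\gamma/(1+\gamma)\le1/2$. The hypothesis and (1) give
$$I_t\le V_t+L\sum_{s=1}^t(W_s-W_{s-1})\Big(\frac d{W_{s-1}}\Big)^g\le V_t+L\Lambda\int_0^{W_t}\Big(\frac dw\Big)^g\,\mathrm dw\le V_t+2L\Lambda\,d\Big(\frac{W_t}d\Big)^{1/(1+\gamma)}.$$
Thus $\rho(I_t)\ge(4L\Lambda)^{-\gamma}r_t$, and Theorem 3.1 finishes the proof. ∎

*Proof of Corollary 3.3.* The stated conditions say that $W_\infty=\infty$.

Suppose $W_\infty<\infty$ and $R_t\to0$. Since $\alpha_s\lambda_s\le1$, we have $V_\infty\le W_\infty$. Since $R_s\le1$ eventually, $I_\infty<\infty$. Theorem 3.1 then gives $R_t\ge c\rho(I_\infty)>0$, a contradiction.

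Suppose $W_\infty=\infty$. Run the procedure with $\Gamma=4$, using the version for known weights only if the loss is KL and the weights are not nonincreasing. For $k>k_0$ and $t'<t$, Lemma A.2(c) gives
$$\mathbb P(T_k>t)\le\mathbb P(T_{k-1}>t')+C\big(\epsilon_k(W_t-W_{t'})/N_k\big)^{-10}.$$
Let $t\to\infty$ and then $t'\to\infty$. By induction on $k$, $\sup_{P^*}\mathbb P(T_k>t)\to0$ for each $k$. Dominated convergence in (6) gives $R_t\to0$. ∎

## B Proof for Section 4

*Proof of Theorem 4.1.* If $\mathcal A$ is randomized, draw its seed once, independently of everything else.

The threshold $\rho(k)$ never increases. An output of a current or earlier model is therefore blank or has hash above the current threshold, so it is never kept. Hence the documents kept after $M$ real arrivals, and their number $k_M$, depend only on $h$ and $X_1,\dots,X_M$. This proves the first claim.

Let $\tilde P$ be the output of $\mathcal A$ on these documents. Let $T$ be the map that sends $\{h\le\rho(k_M)\}$ to the blank document, so that $\hat P^{(M)}$ is the image law $T\tilde P$. Apply the triangle inequality through $TP^*$, together with data processing and $H^2\le2\,\mathrm{TV}$. For both losses,
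$$\ell(P^*,T\tilde P)\le2\ell(P^*,\tilde P)+4P^*\big(h\le\rho(k_M)\big).$$
With one further independent real document $X_0$, the expectation of the right side equals
$$\mathbb E\big[2\ell(P^*,\tilde P)+4\cdot\mathbf 1\{h(X_0)\le\rho(k_M)\}\big].$$
The integrand is at most 8.

The documents $X_0,\dots,X_M$ lie in distinct cells except with probability at most $\binom{M+1}2\eta\le M^2\eta$. Given documents in distinct cells, their hashes are independent uniforms. At a cost of $8M^2\eta$, we may therefore replace the hashes by i.i.d. uniforms independent of the documents. After this replacement, the kept documents are i.i.d. from $P^*$ given $k_M$. The expectation is then at most
$$2\ell_0+(2B+4)\,\mathbb E\rho(k_M).$$

If $M<d$, the theorem follows from $\rho\le1$. Otherwise put $\bar k=d(M/d)^{1/(1+\gamma)}$, so that
$$\rho(\bar k)=(d/M)^{\gamma/(1+\gamma)},\qquad M\rho(\bar k)=\bar k.$$
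If $k_M<\bar k/2$, every one of $X_1,\dots,X_M$ with hash at most $\rho(\bar k)$ was kept. The number of such documents is binomial with mean $\bar k$. Chernoff's bound gives
$$\mathbb P(k_M<\bar k/2)\le e^{-\bar k/8}\le8/\bar k\le8\rho(\bar k).$$
Since $\rho(\bar k/2)\le2\rho(\bar k)$, we obtain $\mathbb E\rho(k_M)\le10\rho(\bar k)$. As $2B+4\le6B$, the theorem follows. ∎
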